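# Simplex Estimation under Bounded Noise: Lower Bounds and an Optimal Soft-Enclosure Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform samples from a whitened $K$-dimensional simplex are each displaced by at most $\sigma$, and the simplex is to be recovered to total-variation error $\epsilon$. Li, Guo and Zeng proved that a sample size of order $K^2\epsilon^{-2}\log(K/\epsilon)$ remains sufficient for $\sigma=O(\epsilon^2/K)$. We determine how far this can be improved. Up to absolute constants, the sample complexity is $K^2/\epsilon$ for $\sigma\lesssim\epsilon/K$ and is infinite for $\sigma\gtrsim\epsilon/\sqrt K$. In between, once $\sigma\gtrsim\epsilon\sqrt{\log(1/\epsilon)}/K$ and provided $\epsilon\ge e^{-c\sqrt K}$, it is $K^4\sigma^2/\epsilon^4$. In that range the best possible error decays only as $N^{-1/4}$. The lower bound uses noise that conceals the positions of many facets at once. The upper bounds are attained by minimizing log-volume plus a quadratic enclosure penalty and dilating the result.

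## 1. Introduction

Suppose that $N$ independent points are drawn uniformly from an unknown simplex $\mathcal S_T\subset\mathbb R^K$, and that each is moved by at most $\sigma$ before it is observed. The task is to find a simplex whose uniform law is within total-variation distance $\epsilon$ of the true one. Distances are measured in whitened coordinates, where the inradius of $\mathcal S_T$ has order one.

Without noise, the smallest enclosing simplex succeeds with $O(K^2\epsilon^{-1}\log(K/\epsilon))$ points [2]. Li, Guo and Zeng [1] relax the enclosure constraint. The geometric part of their DeepMVSA objective is

$$\gamma_{\rm vol}\log\mathrm{Vol}(\mathcal S)+\gamma_{\rm enc}\,\mathrm{enc}_N(\mathcal S),\tag{1}$$

where $\mathrm{enc}_N$ is the mean squared violation of the barycentric constraints. For an associated surrogate estimator they prove that

$$N\asymp K^2\epsilon^{-2}\log(K/\epsilon)\tag{2}$$

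points suffice, with a constant that may depend on $K$. Their Proposition 3.1 extends this to any noise bounded by $\sigma=O(\epsilon^2/K)$. Their lower bounds concern Gaussian noise and the noiseless model.

This raises three questions. How much bounded noise is compatible with (2)? What does a larger noise level cost? Does the quadratic penalty in (1) lose statistical accuracy? Our contributions are as follows.

1. **A lower bound with a new regime.** We prove the lower bounds in the table below (Theorem 3.2). All constants are absolute, and the middle row assumes $\epsilon\ge e^{-c\sqrt K}$. Under that assumption, the largest noise level compatible with the order (2) is $\sigma\asymp\epsilon\sqrt{\log(K/\epsilon)}/K$.

   | Noise level | Order of the sample complexity |
   |---|---|
   | $\sigma\le c\epsilon/K$ | $K^2/\epsilon$ |
   | $C\epsilon\sqrt{\log(1/\epsilon)}/K\le\sigma\le c\epsilon/\sqrt K$ | $K^4\sigma^2/\epsilon^4$ |
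   | $\sigma\ge C\epsilon/\sqrt K$ | $\infty$ |

2. **A matching estimator.** A minimizer of (1), with suitable weights and followed by an explicit dilation, attains both finite entries (Theorem 3.1).

3. **An unconditional error budget.** The same analysis removes the envelope event and the threshold $N\ge K^{O(K)}$ from Theorem 3.2 of [1]. It also replaces that theorem's $\epsilon^{-6}$ sample scale by $K^2/\epsilon$ (Proposition 3.1).

**Related work.** Saberi et al. [3] treat independent Gaussian noise of variance $s^2$ and prove the lower bound $\Omega(K^3s^2/\epsilon^2+K/\epsilon)$. Even at $\sigma=0$, Theorem 3.2 improves their bound by a factor $K$. Boushehrian and Najafi [4] give general upper bounds under independent noise or perturbation of a subset of the points. Barbarino, Gillis and Saha [5] prove deterministic robustness of minimum-volume factorization under a scattering condition.

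Bounded noise is a form of Wasserstein contamination. For location families defined by a moment bound, Chao and Dobriban [6] show that the minimax error has the order of the sampling error plus the perturbation size. An earlier version of their paper obtains a lower bound in the one-dimensional uniform location model by smoothing the edges of the density. That is the closest precedent for our construction. Trade-offs between variance and sensitivity to small perturbations are studied in [7, 8].

Several devices in the upper bound are borrowed. Soft enclosure penalties appear in [9, 10], and dilation of a deliberately small simplex appears in [11]. Hadamard's inequality is a standard way to decouple a determinant criterion [12]. Exponential coordinates and third moments were used for simplex learning in [13].

**Organization.** Section 2 defines the model. Section 3 presents the estimator and the results, and Section 4 concludes. All proofs are in the supplement that follows.

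## 2. Preliminaries

Put $n=K+1$. For a simplex $\mathcal S$, let $a(x;\mathcal S)\in\mathbb R^n$ be the barycentric coordinates of $x$, and let $\Sigma_{\mathcal S}$ be the covariance of the uniform law. The total-variation distance between two uniform laws is

$$d_{\rm TV}(\mathcal S,\mathcal S')=1-\frac{\mathrm{Vol}(\mathcal S\cap\mathcal S')}{\max\{\mathrm{Vol}(\mathcal S),\mathrm{Vol}(\mathcal S')\}}.$$

The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $t_-=\max\{-t,0\}$, and use $P_N$ and $P$ for sample and population averages.

**Assumption 2.1 (Whitened uniform sampling).** The points $X_1,\dots,X_N$ are i.i.d. uniform on $\mathcal S_T$, and $\frac12I\preceq\Sigma_{\mathcal S_T}\preceq2I$.

**Assumption 2.2 (Bounded noise).** We observe $\widetilde X_i=X_i+\nu_i$, where $\|\nu_i\|\le\sigma$ in Euclidean norm.

As in [1, Proposition 3.1], the noise need not be independent of the data. Our upper bounds allow it to depend on the whole sample. Our lower bounds only need $\nu_i$ to be a fixed function of $X_i$ and $\mathcal S_T$, so that the observations remain i.i.d.

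**Definition 2.1 (Sample complexity).** $N^*(K,\epsilon,\sigma)$ is the least $N$ for which some estimator satisfies $d_{\rm TV}(\widehat{\mathcal S},\mathcal S_T)\le\epsilon$ with probability at least $3/4$ whenever Assumptions 2.1–2.2 hold.

Let $X$ be uniform on a simplex $\mathcal S$. Set $z(x)=n\,a(x;\mathcal S)$ and $Z=z(X)$, and define the norm

$$\|b\|_*^2=\|b\|^2+(\mathbf 1\cdot b)^2,\qquad b\in\mathbb R^n.$$

We use four standard facts.

- **(F1)** One can write $Z=E/\bar E$, where $E$ has i.i.d. standard exponential coordinates and $\bar E$ is their average. Any $q\le K$ coordinates of $Z$ have joint density at most one. The density of $Z_1$ is $(K/n)(1-z/n)^{K-1}$, which is at least $1/(2e)$ on $[0,1]$.
- **(F2)** The variable $b\cdot Z$ has mean $\mathbf 1\cdot b$ and variance $\frac n{n+1}\bigl(\|b\|^2-(\mathbf 1\cdot b)^2/n\bigr)$. Hence $\|z(x+\nu)-z(x)\|^2=\frac n{n+1}\nu^\top\Sigma_{\mathcal S}^{-1}\nu$.
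- **(F3)** A real log-concave variable satisfies $\|Y\|_{L^p}\le Cp\|Y\|_{L^2}$ for $p\ge2$ [14]. By Paley–Zygmund, $\mathbb P(|Y|\ge\|Y\|_{L^2}/2)\ge c$. Affine images and weak limits preserve log-concavity.
- **(F4)** An isotropic log-concave vector in $\mathbb R^K$ has norm above $C\sqrt K$ with probability at most $e^{-\sqrt K}$ [15]. Hence $\mathbb P(\|Z\|^2>Cn)\le e^{-\sqrt K}$.

## 3. The dilated soft-enclosure estimator

### 3.1 Empirical risk and dilation

Fix a width $w\in(0,1/4]$ and define

$$\kappa_p=\mathbb E(Z_1-w)_-^p,\qquad \lambda=\frac{2n}K\bigl[(1-w)\kappa_1+\kappa_2\bigr],\qquad \tau_w=\frac{\lambda}{n^2(1-w)^2}.$$

These numbers depend only on $K$ and $w$. By (F1), $\lambda\asymp w^2$ and $\tau_w\asymp w^2/K^2$. We use (1) with $\gamma_{\rm vol}/\gamma_{\rm enc}=\tau_w$:

$$J_w(\mathcal S)=\log\mathrm{Vol}(\mathcal S)+\frac{\mathrm{enc}_N(\mathcal S)}{\tau_w},\qquad \mathrm{enc}_N(\mathcal S)=\frac1N\sum_{i=1}^N\bigl\|a(\widetilde X_i;\mathcal S)_-\bigr\|^2 .$$

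Let $\mathcal S_w$ be $\mathcal S_T$ contracted about its centroid by the factor $1-w$. The weight $\tau_w$ makes $\mathcal S_w$ stationary for the noiseless population risk. We therefore minimize $J_w$ and undo the contraction. For any simplex $\mathcal S$, write $\mathcal S^+$ for its dilation by $(1-w)^{-1}$ about its own centroid.

### 3.2 Theoretical guarantees

**Theorem 3.1 (Error of the dilated minimizer).** *There are absolute constants $c_1,C_1,C$ with the following property. Suppose Assumption 2.1 holds and $C_1(K/N+\sigma)\le w\le c_1$. With probability at least $1-e^{-n}$, simultaneously for all noise vectors bounded by $\sigma$ and all $\eta\ge0$, every simplex with $J_w(\mathcal S)\le J_w(\mathcal S_w)+\eta$ satisfies*

$$d_{\rm TV}(\mathcal S^+,\mathcal S_T)\le C\left[\sqrt{\frac{K^3w}N}+\sigma\min\Bigl\{K,\sqrt{\frac Kw}\Bigr\}+\sqrt{Kw\eta}+\eta\right].\tag{3}$$

The theorem covers every $\eta$-approximate minimizer, with no restriction on its volume, diameter or position.

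The first two terms express the trade-off. A typical point lies within distance $w$ of about $Kw$ facets. Increasing $w$ forces the displacement of that point to be shared among more facets, but it also increases the sampling error.

**Proposition 3.1 (End-to-end error without an envelope event).** *Let $\sigma=0$ and $\gamma_{\rm vol},\gamma_{\rm enc}>0$. Consider an objective equal to (1) plus nonnegative terms whose sum is at most $\eta_T$ at some parameter representing $\mathcal S_T$. With probability at least $1-e^{-n}$, every $\eta_{\rm opt}$-approximate minimizer satisfies*

$$d_{\rm TV}(\widehat{\mathcal S},\mathcal S_T)\le C\left[\frac{K^2}N+K^2\sqrt{\frac{\gamma_{\rm vol}}{\gamma_{\rm enc}}}+\frac{\eta_T+\eta_{\rm opt}}{\gamma_{\rm vol}}\right].$$

Under the realizability assumption of [1], the DeepMVSA objective has this form. In the notation of that paper, $\eta_T=\eta_{\rm apx}+O_p(\lambda_{\rm eq}/N)$.

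We now state the main result. Put

$$\Lambda=\max\{1,(K\sigma/\epsilon)^2\}.$$

**Theorem 3.2 (Lower bounds).** *There are absolute constants $\epsilon_0,c,C$ such that, for all $K\ge1$, $0<\epsilon\le\epsilon_0$ and $\sigma\ge0$,*

$$N^*(K,\epsilon,\sigma)\ge c\,\frac{K^2}{\epsilon}\,\min\left\{\frac\Lambda\epsilon,\ \exp\bigl(c\min\{\Lambda,\sqrt K\}\bigr)\right\}.\tag{4}$$

*Moreover, $N^*=\infty$ if $\sigma\ge C\epsilon/\sqrt K$.*

The construction tilts a constant fraction of the facets, each by about $\epsilon/K$. A displacement of length $\sigma$ can undo about $\Lambda$ of these tilts at any one point. The noise spends this budget on the nearby facets and fades the correction out over a layer of width $\Lambda/K$. Apart from rare points where the budget runs out, the boundary of the support then reveals nothing. The information in one observation falls from order $\epsilon$ to order $\epsilon^2/\Lambda$.

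**Corollary 3.1 (The three regimes).** *For suitable absolute constants and $\epsilon\le\epsilon_0$:*

1. *If $\sigma\le c\epsilon/K$, then $N^*\asymp K^2/\epsilon$.*
2. *If $\sigma\le c\epsilon/\sqrt K$, then $N^*\le CK^2\Lambda/\epsilon^2$. If in addition $\sigma\ge C\epsilon\sqrt{\log(1/\epsilon)}/K$ and $\epsilon\ge e^{-c\sqrt K}$, then $N^*\asymp K^4\sigma^2/\epsilon^4$.*
3. *If $\sigma\ge C\epsilon/\sqrt K$, then $N^*=\infty$.*

Taking $\Lambda\asymp\log(K/\epsilon)$ identifies the noise tolerance of the sample size (2). The threshold $\epsilon^2/K$ of [1] can be raised to $\epsilon\sqrt{\log(K/\epsilon)}/K$. For $\epsilon\ge e^{-c\sqrt K}$, no estimator can raise its order further.

In the middle regime the optimal error is $K\sqrt\sigma\,N^{-1/4}$. This can be far larger than the noiseless error $K^2/N$ plus the infinite-sample error $\sqrt K\sigma$. For example, take $\sigma=K^{-3/4}$ and $N=K^{9/4}$. Both of those terms equal $K^{-1/4}$, yet for large $K$ no estimator attains error $\epsilon_0$.

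## 4. Conclusion

Bounded noise creates a regime of sample complexity $K^4\sigma^2/\epsilon^4$ between the noiseless rate and the loss of identifiability. The quadratic enclosure objective is optimal there, once its shrinkage is chosen deliberately and then reversed.

The bounds are not matched throughout the window $c\epsilon/K<\sigma<C\epsilon\sqrt{\log(1/\epsilon)}/K$, or in the constant-factor window around $\epsilon/\sqrt K$. In the middle regime they are matched only for $\epsilon\ge e^{-c\sqrt K}$. The lower bound uses noise that depends on the clean point. As in [1], we make no claim about the time needed to minimize the objective.

## Supplement S1. Proofs

### S1.1 A rigidity lemma

**Lemma S1 (Rigidity of facets).** *For each $r>0$ there is $\alpha\in(0,1/2)$ such that the following holds for all $n\ge2$, $\gamma\in[1-\alpha,1]$ and $b\ne0$. If*

$$\mathbb P(b\cdot Z\le-\alpha\|b\|_*)\le\alpha\quad\text{and}\quad \mathbf 1\cdot b-\alpha\|b\|_*-\gamma\log\|b\|\le1+\alpha,$$

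*then $\|b-e_j\|_*\le r$ for some coordinate vector $e_j$.*

*Proof.* Suppose there is a sequence of counterexamples with $\alpha\to0$. The dimension may vary along it. Write $b=\varrho\theta$ with $\varrho>0$ and $\|\theta\|=1$. Put $M=\mathbf 1\cdot\theta$ and $M'=M-\alpha\sqrt{1+M^2}$. The second hypothesis reads

$$\varrho M'-\gamma\log\varrho\le1+\alpha.\tag{S1}$$

When $M'>0$, the left side is at least $\gamma(1+\log(M'/\gamma))$. Hence $\limsup M\le1$. The variable $\theta\cdot Z$ has mean $M$ and variance at most one. Chebyshev's inequality and the first hypothesis therefore bound $M$ from below.

The variable $Y=\theta\cdot E=(\theta\cdot Z)\bar E$ is log-concave, with mean $M$ and variance one. For each $t>0$, Markov's inequality for $\bar E$ gives

$$\mathbb P(Y\le-t)\le\alpha+\alpha\|\theta\|_*/t\to0.$$

By (F3), a subsequence converges in law and in all moments to a nonnegative log-concave variable $Y_\infty$. It has variance one and mean $M_\infty\in(0,1]$.

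The survival function of $Y_\infty$ is log-concave and equals one at zero. It therefore crosses $e^{-t/M_\infty}$ at most once, from above. The two functions have the same integral, so $\mathbb EY_\infty^2\le2M_\infty^2$, with equality only if they coincide. Since $\mathbb EY_\infty^2=1+M_\infty^2\ge2M_\infty^2$, the limit is standard exponential.

Thus $M\to1$, and convergence of third central moments gives $2\sum_i\theta_i^3\to2$. Since $\sum_i\theta_i^3\le\max_i\theta_i$, we get $\min_j\|\theta-e_j\|_*\to0$. Finally, (S1) forces $\varrho\to1$, a contradiction. ∎

### S1.2 Proof of Theorem 3.1

We take $C_1\ge2$. We may assume $N\ge K^2$, since otherwise the first term of (3) exceeds one.

**Coordinates.** Take $z$ relative to $\mathcal S_T$, and put

$$u(x)=z(x)-w\mathbf 1=n(1-w)\,a(x;\mathcal S_w).$$

Write $U=u(X)$ and $\widetilde U=u(\widetilde X)=U+\xi$. By (F2), $\|\xi\|\le2\sigma\le w$.

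Let $\varphi(t)=t_-^2$ and $\beta=(\lambda-2\kappa_2)/(1-w)$. Then $\beta-2\kappa_1=\frac2K\bigl(\kappa_1+\frac{\kappa_2}{1-w}\bigr)$. Since $\kappa_1\asymp w^2$ and $\kappa_2\le w\kappa_1$,

$$\beta\asymp w^2,\qquad(1-w)\beta\le\lambda\le\beta,\qquad0\le\beta-2\kappa_1\le Cw^2/K.\tag{S2}$$

Define $\Psi_j=\varphi'(U_j)+\beta$ and $I_j=\mathbf 1\{Z_j\le2w\}$. For $i\ne j$ we have $\mathbb E[U_i\mid U_j]=(n(1-w)-U_j)/K$. This gives $2\mathbb E[(U_j)_-U_i]=(1-w)\beta$, and hence

$$\mathbb E[\Psi_jU]=\lambda e_j.\tag{S3}$$

**Lemma S2 (Uniform deviations).** *If $C_1$ is large enough, then with probability at least $1-e^{-n}$ the following hold for all $j$, all $b$, and all $v$ with $v_j=0$. The constants $c_0\in(0,1)$ and $C$ do not depend on $c_1$ or $C_1$.*

- *(a) $P_NI_j\le4w$.*
- *(b) $P_N\{Z_j\le w/2,\ |v\cdot U|\ge c_0\|v\|_*\}\ge c_0w$.*
- *(c) $|(P_N-P)\,b\cdot Z|\le C\sqrt{K/N}\,\|b\|_*$, and $|P_N-P|\le C\sqrt{K/N}$ on every halfspace.*
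- *(d) $|(P_N-P)\Psi_j\,v\cdot U|\le C\sqrt{Kw^3/N}\,\|v\|_*$ and $|(P_N-P)\Psi_jU_j|\le Cw^2\sqrt{K/N}$.*
- *(e) $\|P_N\Psi\Psi^\top\|_{\rm op}\le Cw^2$.*

*Proof.* We use two standard inequalities [16], each valid with probability at least $1-2e^{-t}$.

- *Bernstein:* if $\mathbb E|Y|^p\le p!\,VL^{p-2}$ for all integers $p\ge2$, then $|(P_N-P)Y|\le C(\sqrt{Vt/N}+Lt/N)$.
- *Vapnik–Chervonenkis:* on a class of sets of VC dimension $d$, we have $\sup|P_N-P|\le C\sqrt{(d+t)/N}$.

Take $t$ to be a large absolute multiple of $n$. This allows union bounds over $j$ and over $\frac12$-nets of unit balls, which have at most $5^n$ points. The supremum of a seminorm on a unit ball is at most twice its maximum on such a net.

Part (a) follows from Chernoff's bound, because $PI_j\le2w$ and $Nw\ge C_1K$. Part (c) follows from (F2), (F3) and the two inequalities.

For (b), condition on $Z_j=z\le w$ and put $\varrho=(n-z)/K\in[1,2]$. The other coordinates are uniform on a simplex. Thus $v\cdot U$ is log-concave, with mean $(\varrho-w)\mathbf 1\cdot v$ and variance

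$$\varrho^2\frac K{K+1}\Bigl(\|v\|^2-\frac{(\mathbf 1\cdot v)^2}K\Bigr).$$

Its conditional second moment is therefore comparable to $\|v\|_*^2$. By (F3), the event $|v\cdot U|\ge c\|v\|_*$ has conditional probability at least $c$.

By Chernoff's bound, at least $cNw$ sample points satisfy $Z_j\le w/2$. Given their indices, these points are i.i.d. from the conditional law. The events above are unions of two halfspaces, a class of VC dimension $O(n)$. Their conditional frequencies deviate by at most $C\sqrt{K/(Nw)}\le C/\sqrt{C_1}$, which proves (b).

For (d), note that $|\Psi_j|\le\beta+2w\mathbf 1\{Z_j\le w\}$. For $\|v\|_*\le1$, the conditional and unconditional moment bounds give

$$\mathbb E|\Psi_j\,v\cdot U|^p\le p!\,C^pw^{p+1},\qquad\mathbb E|\Psi_jU_j|^p\le p!\,(Cw^2)^p.$$

Apply Bernstein's inequality and use $K/N\le w$.

For (e), $\Psi_1$ is nondecreasing in $Z_1$, whereas $\mathbb E[\Psi_2\mid Z_1]$ is nonincreasing. So the exchangeable vector $\Psi$ has nonpositive covariances, and its covariance matrix has norm at most $2\mathrm{Var}(\Psi_1)\le Cw^2$. Also $\|\mathbb E\Psi\|^2\le Cw^4$ by (S2).

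For a unit vector $\theta$, the variable $(\theta\cdot\Psi)^2$ thus has mean at most $Cw^2$ and is bounded by $Cnw^2$. Bernstein's inequality bounds its sample mean by $Cw^2(1+n^2/N)\le Cw^2$. A net argument finishes the proof. ∎

The rest of the argument is deterministic on this event. Define the criterion for a single facet, and a Huber-type function, by

$$H(b)=P_N\bigl[\varphi(b\cdot\widetilde U)+\beta\,b\cdot\widetilde U\bigr]-\lambda\log\|b\|,\qquad h(y)=\min\{y^2,w|y|\}.$$

Put $\Xi_j=P_N[\Psi_j\xi]\in\mathbb R^n$ and

$$\Gamma_j=\frac{Kw^2}N+P_N[I_j\xi_j^2]+\frac{\|\Xi_j\|^2}{w^2}.$$

Part (a) gives $P_N[I_j\xi_j^2]\le16\sigma^2w$ and $\|\Xi_j\|\le C\sigma w^2$. The facets share one noise budget, so also $\sum_jP_N[I_j\xi_j^2]\le4\sigma^2$. By Cauchy–Schwarz and (e),

$$\sum_j\|\Xi_j\|^2\le\|P_N\Psi\Psi^\top\|_{\rm op}\,P_N\|\xi\|^2\le Cw^2\sigma^2.$$

Consequently,

$$\Gamma_j\le Cw^3,\qquad\sum_j\Gamma_j\le C\Gamma,\qquad\text{where }\ \Gamma=\frac{K^2w^2}N+\sigma^2\min\{1,Kw\}.\tag{S4}$$

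**Lemma S3 (Local growth).** *There is an absolute $r_0\in(0,1/8]$ such that the following holds for small $c_1$ and large $C_1$. If $d=\rho e_j+v$ with $v_j=0$ and $\|d\|_*\le r_0$, then*

$$H(e_j+d)-H(e_j)\ge c\bigl[w\,h(\|v\|_*)+w^2\rho^2\bigr]-C\Gamma_j.$$

*Proof.* Put $R=\|v\|_*\le3r_0$ and $\mathcal B(t,y)=\varphi(t+y)-\varphi(t)-\varphi'(t)y$. Since $\varphi$ is convex with 2-Lipschitz derivative, $(\varphi'(t+y)-\varphi'(t))^2\le4\mathcal B(t,y)$. Hence, for every real $x$,

$$\begin{aligned}\varphi(t+x+y)-\varphi(t+x)&\ge\varphi'(t)y+\mathcal B(t,y)-2|x|\sqrt{\mathcal B(t,y)}-x^2\\&\ge\varphi'(t)y+\tfrac12\mathcal B(t,y)-3x^2.\end{aligned}$$

If $t>w\ge|x|$, the left side is also at least $0=\varphi'(t)y$. Apply these bounds with $t=U_j$, $x=\xi_j$ and $y=d\cdot\widetilde U$. Using $\log\|e_j+d\|\le\rho-\rho^2/3+R^2$, we obtain

$$H(e_j+d)-H(e_j)\ge\bigl(P_N[\Psi_jy]-\lambda\rho\bigr)+\tfrac12P_N[I_j\mathcal B(U_j,y)]+\tfrac13\lambda\rho^2-\lambda R^2-3\Gamma_j.\tag{S5}$$

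By (S3) and Lemma S2(d), the first term on the right is at least

$$-C\sqrt{Kw^3/N}\,R-Cw^2\sqrt{K/N}\,|\rho|-\|\Xi_j\|(|\rho|+R).\tag{S6}$$

At the points counted in Lemma S2(b) we have $U_j\in[-w,-w/2]$, so $\mathcal B(U_j,y)\ge h(y)/2$. At the same points, $c_0R\le|y|+2\sigma R+2w|\rho|$. Once $2\sigma\le c_0/2$, this gives $h(y)\ge(c_0^2/16)h(R)-4w^2\rho^2$. With $c_2=c_0^3/64$, it follows that

$$\tfrac12P_N[I_j\mathcal B(U_j,y)]\ge c_2w\,h(R)-w^3\rho^2.$$

It remains to absorb the negative terms. The magnitude of the first term of (S6) is at most $\frac14c_2wh(R)+C\Gamma_j$. For $R\le w$ this follows from Young's inequality. For $R>w$ it follows from $\sqrt{Kw^3/N}\le w^2/\sqrt{C_1}$.

By Young's inequality, the other terms of (S6) have total magnitude at most $\lambda\rho^2/6+\lambda R^2+C\Gamma_j$. Finally, for small $c_1$ and $r_0$,

$$w^3\rho^2\le\lambda\rho^2/12,\qquad2\lambda R^2\le C\max\{w,R\}\,w\,h(R)\le\tfrac14c_2w\,h(R).$$

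Substituting into (S5) proves the lemma. ∎

Let $\alpha$ be the constant of Lemma S1 for $r=r_0$. Call $b$ *near* $e_j$ if $\|b-e_j\|_*\le r_0$, and *far* if it is near no coordinate vector.

**Lemma S4 (Global gap).** *If $c_1$ is small enough, then $|H(e_j)-\beta|\le\alpha\beta/4$ for all $j$, and $H(b)\ge(1+\alpha)\beta$ for all far $b\ne0$.*

*Proof.* Lemma S2(c) gives

$$|P_N\,b\cdot\widetilde U-\mathbf 1\cdot b|\le C\sqrt w\,\|b\|_*\le\alpha\|b\|_*.\tag{S7}$$

Also $P_N\varphi(\widetilde U_j)\le4w^2P_NI_j\le16w^3$. Thus $|H(e_j)/\beta-1|\le C\sqrt w$, which proves the first claim.

Put $\gamma=\lambda/\beta\in[1-w,1]$. A far vector violates one of the hypotheses of Lemma S1. If it violates the second, (S7) gives the claim.

Suppose it violates the first, and put $t=\|b\|_*$. By Lemma S2(c), a fraction at least $\alpha/2$ of the sample has $b\cdot Z\le-\alpha t$. At those points $b\cdot\widetilde U\le-\alpha t+2wt\le-\alpha t/2$. Therefore

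$$H(b)/\beta\ge\frac{\alpha^3t^2}{8\beta}-2t-\gamma\log t.$$

For $t\le e^{-6}$, the last two terms sum to more than 2. For $t>e^{-6}$, the right side exceeds 2 once $\beta$ is small enough. ∎

**Assembling the facets.** For any simplex $\mathcal S$ there is a unique matrix $A$ with $n(1-w)a(x;\mathcal S)=Au(x)$. Its columns sum to one, and $\mathrm{Vol}(\mathcal S)=\mathrm{Vol}(\mathcal S_w)/|\det A|$. Let $A_k$ be its rows. The terms containing $\beta$ cancel on summation, so

$$\lambda\bigl[J_w(\mathcal S)-J_w(\mathcal S_w)\bigr]=\sum_kH(A_k)-\sum_jH(e_j)+\lambda\log\frac{\prod_k\|A_k\|}{|\det A|}.\tag{S8}$$

For every $e_j$ that has a near row, choose one as its representative. Write that row as $e_j+\rho_je_j+v_j$, where the $j$th entry of the vector $v_j$ is zero, and put $R_j=\|v_j\|_*$. Call the other near rows duplicates.

Apply Gram–Schmidt with the representatives first. A duplicate has norm at least $1-r_0$ and lies within $2r_0$ of an earlier row. Since $2r_0/(1-r_0)<1/e$, the logarithm in (S8) is at least the number of duplicates.

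By Lemmas S3 and S4 and by (S4), each duplicate satisfies $H(A_k)+\lambda\ge(1+\alpha)\beta$. Each far row satisfies $H(A_k)\ge(1+\alpha)\beta$. If $M_0$ rows are not representatives, then exactly $M_0$ indices $j$ are unrepresented, and each has $H(e_j)\le(1+\alpha/4)\beta$. We conclude that, for every $\mathcal S$,

$$\lambda\bigl[J_w(\mathcal S)-J_w(\mathcal S_w)\bigr]\ge cw^2M_0+c\sum_{j\ \rm represented}\bigl[w\,h(R_j)+w^2\rho_j^2\bigr]-C\Gamma.\tag{S9}$$

In particular, $J_w$ is bounded below.

Now suppose $J_w(\mathcal S)\le J_w(\mathcal S_w)+\eta$. Set $\Gamma'=\Gamma+w^2\eta$ and

$$\mathcal E=\sqrt{K\Gamma'/w}+\Gamma'/w^2.$$

Since $K/N\le w$ and $\sigma\le w$, the quantity $\mathcal E$ is at most a constant times the bracket in (3). We may assume that $\mathcal E$ is below a small absolute constant, since otherwise (3) is trivial.

Then (S9) forces $M_0=0$. Relabel the vertices so that row $j$ represents $e_j$. Using $R\le\sqrt{h(R)}+h(R)/w$ and Cauchy–Schwarz, we get

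$$\sum_j\bigl(R_j+w|\rho_j|\bigr)\le C\mathcal E.\tag{S10}$$

**Total variation.** The dilated simplex satisfies $n\,a(x;\mathcal S^+)=Au(x)+w\mathbf 1$. Its $j$th coordinate is $(1+\rho_j)z_j+f_j\cdot z$, where

$$f_j=v_j-\frac wn(\rho_j+\mathbf 1\cdot v_j)\mathbf 1,\qquad\|f_j\|_*\le2(R_j+w|\rho_j|).$$

By (F1), replacing $Z$ by $E$ does not change the sign of this expression. The coefficient of $E_j$ is at least $1/2$, and $E_j$ has density at most one. Conditioning on the other exponentials, the expression is negative with probability at most

$$2\,\mathbb E\Bigl|\sum_{i\ne j}f_{ji}E_i\Bigr|\le C\|f_j\|_*.$$

By (S10), $\mathbb P(X\notin\mathcal S^+)\le C\mathcal E$ for a fresh uniform point $X$.

The columns of $A-I$ sum to zero, so $(\rho_j)_j=-\sum_jv_j$. Hence $|\mathrm{tr}(A-I)|\le\sum_jR_j$ and $\|A-I\|_F\le2\sum_jR_j$. The power series of the logarithm gives $|\log\det A|\le C\mathcal E$. Since $\mathrm{Vol}(\mathcal S^+)=\mathrm{Vol}(\mathcal S_T)/\det A$,

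$$d_{\rm TV}(\mathcal S^+,\mathcal S_T)\le\mathbb P(X\notin\mathcal S^+)+|\log\det A|\le C\mathcal E.\qquad∎$$

### S1.3 Proof of Proposition 3.1

Put $\eta_0=(\eta_T+\eta_{\rm opt})/\gamma_{\rm vol}$ and $w=C_1K/N+CK\sqrt{\gamma_{\rm vol}/\gamma_{\rm enc}}$. The claim is trivial if $w>c_1$. Otherwise $\tau_w\ge\gamma_{\rm vol}/\gamma_{\rm enc}$, provided $C$ is large.

Since $\mathrm{enc}_N(\mathcal S_T)=0$, comparison with the true simplex gives

$$J_w(\widehat{\mathcal S})\le\log\mathrm{Vol}(\mathcal S_T)+\eta_0\le J_w(\mathcal S_w)+2Kw+\eta_0.$$

Theorem 3.1 yields $d_{\rm TV}(\widehat{\mathcal S}^+,\mathcal S_T)\le C(Kw+\eta_0)$. Finally, $d_{\rm TV}(\widehat{\mathcal S},\widehat{\mathcal S}^+)=1-(1-w)^K\le Kw$. ∎

### S1.4 Proof of Theorem 3.2

Let $\mathcal S_0$ have identity covariance. In this subsection $z$ is taken relative to $\mathcal S_0$, and $X$ is uniform on $\mathcal S_0$.

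**Translations.** A translation changes $z$ by a vector $v$ with $\mathbf 1\cdot v=0$. The translate is at total-variation distance $1-(1-\|v\|_1/(2n))_+^K$ from $\mathcal S_0$.

Give $v$ exactly $2\lfloor n/2\rfloor\ge K$ nonzero entries of equal magnitude, half of each sign. Scale it so that this distance is $3\epsilon$. Then $\|v\|_1\le C\epsilon$, and by (F2) the translation has length at most $C\epsilon/\sqrt K$.

If $\sigma$ is at least this length, the noise can cancel the translation, so $N^*=\infty$. Without noise, the two laws of the sample are within $3N\epsilon$ in total variation, so $N^*\ge1/(6\epsilon)$. This proves (4) for $K\le14$. From now on let $K\ge15$.

**A family of shears.** Put $m=\lfloor n/4\rfloor\ge4$ and $\delta=C_0\epsilon/m$. We first choose $C_0$ large and then $\epsilon_0$ small. Define

$$s_k=z_{2k-1}+z_{2k},\qquad t_k=z_{2k-1}-z_{2k}\quad(k\le2m),\qquad g=(t_{m+1},\dots,t_{2m}).$$

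Let $W$ collect $g$, all the $s_k$, and the $z_i$ with $i>4m$. A point is determined by $(W,t_1,\dots,t_m)$. Given $W$, the coordinates $t_1,\dots,t_m$ of $X$ are independent, with $t_k$ uniform on $[-s_k,s_k]$. By (F2), changing them by a vector $\Delta$ moves the point by at most $\|\Delta\|$.

For a matrix $\omega\in\{\pm1\}^{m\times m}$ with rows $\omega_k$, put

$$\mu_k=\frac\delta{\sqrt m}\,\omega_k\cdot g.$$

Let $T_\omega$ fix $W$ and send $t_k$ to $t_k+\mu_k$ for $k\le m$. Set $\mathcal S^\omega=T_\omega\mathcal S_0$. This shear preserves volume.

The gradients of $t_1,\dots,t_{2m}$ are orthogonal and have equal length. They are also orthogonal to the gradients of the other entries of $W$. So the linear part of $T_\omega$ is within $\delta\sqrt m\le1/4$ of the identity in operator norm. Hence every $\mathcal S^\omega$ satisfies Assumption 2.1.

**Lemma S5 (Separation).** *If $\omega$ and $\omega'$ differ in at least $m^2/4$ entries, then $d_{\rm TV}(\mathcal S^\omega,\mathcal S^{\omega'})>2\epsilon$.*

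*Proof.* Put $\Delta_k=\mu_k-\mu_k'$ and $D=\sum_k\|\Delta_k\|_{L^2}$. If row $k$ differs in $h_k$ entries, (F2) gives $2\delta\sqrt{h_k/m}\le\|\Delta_k\|_{L^2}\le3\delta$. Thus $m\delta/2\le D\le3m\delta$.

Conditioning on $W$,

$$1-d_{\rm TV}=\mathbb E\prod_{k\le m}\Bigl(1-\frac{|\Delta_k|}{2s_k}\Bigr)_+\le\mathbb Ee^{-V},\qquad V=\sum_{k\le m}\frac{|\Delta_k|}{2+2s_k}.$$

Since $\mathbb E(2+2s_k)=6$, Cauchy–Schwarz and (F3) give

$$\mathbb EV\ge\tfrac16\sum_k\bigl(\mathbb E|\Delta_k|^{1/2}\bigr)^2\ge cD.$$

Minkowski's inequality gives $\mathbb EV^2\le D^2/4$. Hence $d_{\rm TV}\ge cD-D^2/8$. This exceeds $2\epsilon$ for large $C_0$ and small $\epsilon_0$. ∎

**The noise.** Since $\|g\|\le\|Z\|$, fact (F4) provides an absolute $B\ge1$ with $\mathbb P(\|g\|^2>Bm)\le e^{-\sqrt K}$. Put

$$q=1+\Bigl\lfloor\frac{\sigma^2}{4B\delta^2}\Bigr\rfloor\asymp\Lambda,\qquad w=\frac q{4n},\qquad p=e^{-\min\{q,\sqrt K\}/8}.$$

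For small $\epsilon_0$ we have $\sigma\le2\sqrt B\,\delta q=8\sqrt B\,n\delta w\le w/2$.

Let $\chi_k=\mathbf 1\{s_k-|t_k|<w\}$. Call the index $k\le m$ *affordable* if

$$\mu_k^2+\sum_{l<k}\mu_l^2\chi_l\le\sigma^2.\tag{S11}$$

This condition does not involve $t_k$. The clean point $T_\omega X$ has coordinates $(W,(t_k+\mu_k)_{k\le m})$. We replace it by $(W,y)$, where

$$y_k=\begin{cases}t_k+\mu_k\min\{1,(s_k-|t_k|)/w\},&k\text{ affordable},\\ t_k+\mu_k,&\text{otherwise.}\end{cases}$$

Only affordable coordinates move, each by at most $|\mu_k|\chi_k$. Condition (S11) at the last affordable index shows that the total displacement is at most $\sigma$. So Assumption 2.2 holds at every point.

**Lemma S6 (The budget rarely runs out).** *Let $\omega$ be uniform and independent of $X$. Each index is unaffordable with probability at most $5p^4$.*

*Proof.* We have $s_k-|t_k|=2\min\{Z_{2k-1},Z_{2k}\}$. If $\sum_{k\le m}\chi_k\ge q$, then $q\le m$ and at least $q$ coordinates of $Z$ are below $w/2$. By (F1), this has probability at most

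$$\binom nq(w/2)^q\le(e/8)^q\le e^{-q}.$$

Now condition on a point $X$ with $\sum_k\chi_k<q$ and $\|g\|^2\le Bm$. The left side of (S11) has at most $q$ nonzero terms. The $\mu_l$ are independent Rademacher sums of variance at most $B\delta^2$, so $\mathbb E_\omega\exp(\mu_l^2/(4B\delta^2))\le\sqrt2$.

By Markov's inequality, (S11) fails with conditional probability at most $2^{q/2}e^{1-q}\le e^{1-q/2}$. The total probability is at most $e^{-q}+e^{-\sqrt K}+e^{1-q/2}\le5p^4$. ∎

**Lemma S7 (Information in one observation).** *Let $Q_\omega$ be the law of $(W,y)$. There is a law $Q$ such that*

$$\mathbb E_\omega\mathrm{KL}(Q_\omega\|Q)\le C\bigl(\epsilon^2/\Lambda+\epsilon\sqrt p\bigr).$$

*Proof.* Under $Q$, let $W$ have its original law. Given $W$, let the $y_k$ be independent with densities

$$r_k(y)=\frac{\mathbf 1\{|y|\le s_k\}+p\,e^{-(|y|-s_k)/\delta}\,\mathbf 1\{|y|>s_k\}}{2s_k+2p\delta}.$$

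Fix $\omega$. If $k$ is affordable, then $|\mu_k|\le\sigma\le w/2$. The map $t_k\mapsto y_k$ is then an increasing bijection of $[-s_k,s_k]$. Its slopes are $1+\mu_k/w$ and $1-\mu_k/w$ on two intervals of length $\min\{s_k,w\}$, and one elsewhere. If $k$ is unaffordable, the map is a translation.

By induction, $(W,y_1,\dots,y_{k-1})$ determines $t_1,\dots,t_{k-1}$ and the affordability of $k$. Given these variables, $t_k$ is still uniform. We apply the chain rule for relative entropy.

For affordable $k$, the conditional divergence from $r_k$ is

$$\log\Bigl(1+\frac{p\delta}{s_k}\Bigr)-\frac{\min\{s_k,w\}}{2s_k}\log\Bigl(1-\frac{\mu_k^2}{w^2}\Bigr)\le\frac{p\delta}{s_k}+\frac{\mu_k^2}{ws_k}.$$

For unaffordable $k$, the value $y_k$ leaves $[-s_k,s_k]$ with probability at most $|\mu_k|/(2s_k)$, and it overshoots by at most $|\mu_k|$. The conditional divergence is therefore at most

$$\frac{p\delta}{s_k}+\frac{|\mu_k|}{2s_k}\Bigl(\log\frac1p+\frac{|\mu_k|}\delta\Bigr).$$

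By (F1), the density of $s_k$ at $s$ is at most $s$, so $\mathbb Es_k^{-3/2}\le3$. By (F2) and (F3), $\|\mu_k\|_{L^{24}}\le C\delta$.

Average over $(\omega,X)$. Apply Hölder's inequality with exponent $3/2$ for $1/s_k$, exponent $12$ for the power of $|\mu_k|$, and exponent $4$ for the indicator of each case. Summing over $k$ and using Lemma S6 gives

$$\mathbb E_\omega\mathrm{KL}(Q_\omega\|Q)\le Cm\Bigl[\frac{\delta^2}w+\delta p\log\frac ep\Bigr].$$

Finally, $m\delta=C_0\epsilon$, $mw\asymp\Lambda$, and $p\log(e/p)\le2\sqrt p$. ∎

**Conclusion of the proof.** Let $\mathcal I$ be the mutual information between a uniform $\omega$ and $N$ observations. Then $\mathcal I\le N\,\mathbb E_\omega\mathrm{KL}(Q_\omega\|Q)$.

Suppose an estimator meets Definition 2.1. Let $\widehat\omega$ index the member of the family closest to its output in total variation. By Lemma S5, with probability at least $3/4$ the matrices $\widehat\omega$ and $\omega$ differ in fewer than $m^2/4$ entries.

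By Hoeffding's inequality, a Hamming ball of radius $m^2/4$ has uniform measure at most $e^{-m^2/8}$. Fano's inequality in its distance form [17] therefore gives

$$\frac34\le\frac{\mathcal I+\log2}{m^2/8}.$$

Since $m\ge4$, this implies $\mathcal I\ge m^2/20$. Lemma S7 now yields

$$N\ge\frac{cK^2}{\epsilon^2/\Lambda+\epsilon\sqrt p},$$

which gives (4) because $q\asymp\Lambda$. ∎

### S1.5 Proof of Corollary 3.1

**Upper bounds.** Dilate an $\eta$-approximate minimizer of $J_w$, where $\eta$ is a small multiple of $\epsilon^2/K$. Such a minimizer exists on the event of Lemma S2, by (S9). By continuity, it can be chosen measurably among simplices with rational vertices. The terms of (3) involving $\eta$ then contribute at most $\epsilon/2$, and $1-e^{-n}>3/4$.

First take $w=C_1(K/N+\sigma)$. The remaining terms of (3) are at most $C(K^2/N+K\sigma)$. So $N=\lceil CK^2/\epsilon\rceil$ suffices when $\sigma\le c'\epsilon/K$, for a small absolute $c'$.

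If $\sigma>c'\epsilon/K$, take

$$w=C_2K\sigma^2/\epsilon^2,\qquad N=\lceil C_2K^3w/\epsilon^2\rceil=\lceil C_2^2K^4\sigma^2/\epsilon^4\rceil.$$

Each of the first two terms in the bracket of (3) is at most $\epsilon/\sqrt{C_2}$. Moreover, $w/\sigma\ge C_2c'$ and $Nw/K\ge C_2^3c'^4$. For large $C_2$, the lower constraint on $w$ therefore holds and the error is at most $\epsilon$. The constraint $w\le c_1$ holds when $\sigma\le c\epsilon/\sqrt K$.

**Lower bounds.** Parts 1 and 3 are immediate from Theorem 3.2. For part 2, let $c_*$ be the constant in the exponent of (4), and put $x=\min\{\Lambda,\sqrt K\}$.

With suitable constants, the hypotheses give $e^{c_*x/2}\ge1/\epsilon$. Since $1\le\Lambda\le K$, we also have $e^{c_*x/2}\ge c_*^2x^2/8\ge c_*^2\Lambda/8$. The minimum in (4) is therefore of order $\Lambda/\epsilon$, and $N^*\ge cK^4\sigma^2/\epsilon^4$. ∎
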